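# How Long Is a Piece of RoPE? Sharp limits on semantic attention in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary Positional Encodings (RoPE) make every attention logit depend on distance, even in heads that should select a token by content alone. Barbero et al. (2025) proved that a head with a single frequency loses its target on a sufficiently long context. We determine when this happens for any number of frequencies, and what it costs to postpone it. Every frequency set has an exact horizon $H$. Up to length $H$, some head attends to its target arbitrarily sharply in every arrangement of the context. Beyond $H$, every head fails. For base $\theta$ and head dimension $d$, with $\theta$ and $d/\ln\theta$ large, we prove that $H\sim\kappa\,\theta d/\ln\theta$ for an absolute constant $1.017<\kappa<1.048$. Retrieval can therefore survive many full turns of the slowest frequency. It needs exponentially large queries and keys, however: for lengths $\theta\ll N\ll H$, the least sufficient norm is $\exp((\tfrac12+o(1))N/\theta)$ times that needed without rotation.

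## 1 Introduction

A semantic attention head has to find a token wherever that token appears. RoPE (Su et al., 2024) works against this, because it rotates each key by angles proportional to its distance from the query. Barbero et al. (2025) observed that trained models concentrate their queries and keys on the slowest rotations. Their Theorem 6.1 shows that such a channel eventually breaks: when $d=2$ and the context is long enough, two swaps of tokens bring the attention on the target down to at most $1/2$. This motivates their $p$-RoPE, which leaves some coordinates unrotated.

Practical heads have dozens of frequencies, and one frequency can compensate for another that has turned the wrong way. The two-dimensional theorem does not say how long this cooperation can last or how large the vectors must be. We answer both questions with matching upper and lower bounds, making no assumption on the queries and keys.

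**Contributions.**

- In Section 3, we extend the theorem of Barbero et al. to every dimension and frequency schedule, and replace its unspecified length by an exact threshold $H$.
- In Section 4, we compute $H$ for RoPE. We obtain it within a constant factor for all $d$ and $\theta\ge5$, and we find its asymptotic value.
- In Section 5, we determine the norm needed below the horizon. It grows exponentially with the context length, and we find the exact rate for $N=o(H)$.

## 2 Background

Fix $\epsilon\in(0,1/2)$ and a context length $N\ge2$. We absorb the factor $1/\sqrt d$ into the query.

**Definition 2.1.** A *head* consists of a query $\mathbf q$, a target key $\mathbf k_0$ and distractor keys $\mathbf k_1,\dots,\mathbf k_{N-1}$ in $\mathbb R^d$. Its *norm* is $\max_l\|\mathbf q\|\|\mathbf k_l\|$. An *arrangement* assigns the keys bijectively to the distances $0,\dots,N-1$ from the query. The head *retrieves* if the softmax coefficient $\alpha$ of the target exceeds $1-\epsilon$ in every arrangement.

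As in Barbero et al. (2025), keys move with their tokens. An extra token at a fixed position, such as BOS, only lowers $\alpha$, so it does not affect our impossibility results. In the positive results it can be counted among the distractors.

### 2.1 Rotary logits

Let $m=d/2$, and let $0<\omega_0<\dots<\omega_{m-1}<\pi$ be the rotation frequencies. We write $g=\omega_0$ for the slowest. View the two-dimensional chunks of $\mathbf q$ and $\mathbf k$ as complex numbers $q_j$ and $k_j$. The logit at distance $r$ is then

$$f(r)=\operatorname{Re}\sum_{j=0}^{m-1}c_je^{i\omega_jr},\qquad c_j=q_j\overline{k_j}.$$

We call any function of this form a *profile* and put $\|f\|=\sum_j|c_j|$. Cauchy–Schwarz gives $\|f\|\le\|\mathbf q\|\|\mathbf k\|$. Every profile is realised with equality by taking $|q_j|=|k_j|=|c_j|^{1/2}$.

*Standard RoPE* with base $\theta>1$ has

$$\omega_j=ge^{j\delta},\qquad \delta=\frac{\ln\theta}{m},\qquad g=\frac{e^\delta}{\theta},$$

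so that $\omega_{m-1}=1$. Its natural length scale turns out to be

$$W=\frac{\theta}{\theta^{2/d}-1}=\frac1{g(1-e^{-\delta})}\ \ge\ \max\Big\{\frac1g,\ \frac1{g\delta},\ \sum_j\frac1{\omega_j}\Big\}.\tag{1}$$

As $\delta\to0$, we have $W\sim\theta d/(2\ln\theta)$.

### 2.2 Related works

Several works relate RoPE to a maximal context length. Men et al. (2024) ask how long the particular profile $\sum_j\cos(\omega_jr)$ stays nonnegative, and Liu (2026) derives conditions on the base from aliasing and phase drift. Urrutia et al. (2026) construct a single-frequency retrieval head and bound its margin. Du et al. (2026) study how often token preferences are reversed, under regularity assumptions on the amplitudes.

The closest work is Wu et al. (2026), who allow arbitrary amplitudes. They control the mean and variance of the fast part of a profile, and their fast band covers the whole spectrum once $N$ is a large multiple of $W$. Their context bound is conditional, and concerns achieving semantic stability and positional sensitivity together. We consider semantic attention alone, optimise over all heads, and show that the resulting limits are attained.

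Our tools come from classical analysis. Low-degree multiples of a polynomial with nonnegative coefficients are studied by Motzkin and Straus (1969) and by Kepka and Korbelář (2012). Kozma and Oravecz (2006) bound the gaps between zeros of a trigonometric polynomial by the sum of its half-periods, and find the largest gap for a range of arithmetic progressions. The upper bound in Theorem 3.1(c) is a discrete version of theirs. Theorem 4.1 shows that it is not asymptotically sharp for geometric progressions. We also use an inequality of Eremenko and Fryntov (2014), the Chebyshev weights of Dolph (1946), and the idea of filtering out frequencies one at a time (Haraux, 1989). Related extremal problems for signals with a spectral gap go back to Logan (1965).

## 3 When does a head lose its target?

One algebraic quantity decides whether retrieval is possible. Define the *horizon* $H$ of a frequency set as the least degree of a nonzero polynomial that has nonnegative coefficients and vanishes at every $e^{i\omega_j}$.

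**Theorem 3.1 (Exact threshold).** *Consider any $m$ distinct frequencies in $(0,\pi)$.*

*(a) If $N\le H$, then for every $\epsilon$ some head retrieves.*

*(b) If $N>H$, no head retrieves. For every head and every starting arrangement, at most two swaps give $\alpha\le1/2$, and some cyclic shift gives $\alpha\le1/(N-H)$.*

*(c) The horizon satisfies $\pi m^2/\sum_j\omega_j\le H\le\sum_j\lceil\pi/\omega_j\rceil$.*

The proof is in Appendix A.1. The coefficients of the polynomial define a distribution on distances under which every logit has mean zero, so no key can always beat another. When no such distribution exists, duality supplies a head that succeeds.

For standard RoPE with $d=2$, part (c) gives $H=4$. The theorem of Barbero et al. therefore starts to apply at exactly five movable tokens. In any dimension, once $N\ge2H$, the worst-case attention on the target is at most twice that of a uniform head.

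> **Section summary.** *Every fully rotary head fails beyond a length determined by its frequencies alone, and this length is attained.*

## 4 How far away is the horizon?

The slowest frequency alone supports retrieval for about $\pi/g$ tokens. The frequencies together do better by a factor of order $1+d/\ln\theta$.

For $\rho>1$, let $L(\rho)$ be the infimum of those $\lambda$ for which some probability measure on $[0,\lambda]$ has Fourier transform vanishing at $1,\rho,\rho^2,\dots$. Set

$$\kappa=\frac12\inf_{\rho>1}\Big(1-\frac1\rho\Big)L(\rho).$$

**Theorem 4.1 (The horizon of RoPE).** *For standard RoPE with any even $d$ and any $\theta\ge5$,*

$$2.034\,W\le H\le\pi W+d/2.$$

*If $\theta\to\infty$ and $d/\ln\theta\to\infty$, then*

$$H=(\kappa+o(1))\,\frac{\theta d}{\ln\theta},\qquad\text{where}\quad 1.017<\kappa\le\frac\pi3.$$

The proof is in Appendix A.2. For Gemma 7B, where $\theta=10^4$ and $d=256$, the horizon lies between $272{,}000$ and $422{,}000$ tokens. The slowest frequency alone reaches about $29{,}000$. A suitable head thus keeps its target while even that frequency makes more than four full turns.

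> **Section summary.** *With unrestricted norms, the longest context that supports semantic attention is asymptotically proportional to $\theta d/\ln\theta$.*

## 5 Large norms: The price of rotation

Put $\Gamma=\ln\big((N-1)(1-\epsilon)/\epsilon\big)$. A head of norm $B$ has logits in $[-B,B]$, so it can retrieve only if $B>\Gamma/2$. With one unrotated coordinate this is also sufficient, since the target can have logit $B$ and all other tokens logit $-B$. We define the *price of rotation* as

$$P(N)=\frac{\inf\{B:\text{ some head of norm }B\text{ retrieves at length }N\}}{\Gamma/2}.$$

Attention without positional encoding has price $1$ at every length, and so does $p$-RoPE with $p<1$. By Theorem 3.1, RoPE has infinite price exactly when $N>H$.

**Theorem 5.1 (The price is exponential).**

*(a) For any frequencies in $[g,\pi)$, in any dimension,*

$$P(N)\ge\tfrac14\exp\!\big(g(N-\sqrt N-2)/2\big).$$

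*(b) For each $\eta\in(0,1)$ there are $g_\eta,C_\eta>0$, depending only on $\eta$, such that standard RoPE with $g\le g_\eta$ satisfies*

$$\Big|\ln P(N)-\frac{gN}2\Big|\le C_\eta\Big[\Big(\frac NW+g\Big)gN+\ln(2+gN)\Big]\qquad\text{for }2\le N\le(1-\eta)H.$$

The proof is in Appendix A.3. Table 1 collects the consequences.

| Context length | Price for RoPE | Price for $p$-RoPE |
|---|---|---|
| $N=O(\theta)$ | $\Theta(1)$ | $1$ |
| $\theta\ll N\ll H$ | $\exp((\frac12+o(1))N/\theta)$ | $1$ |
| $\theta\ll N\le(1-\eta)H$ | $\exp(\Theta_\eta(N/\theta))$ | $1$ |
| $N>H$ | $\infty$ | $1$ |

*Table 1: The price of rotation as $\theta\to\infty$ and $d/\ln\theta\to\infty$.*

Part (a) does not involve $d$. Keeping the price bounded therefore requires $\theta=\Omega(N)$, however wide the head is. The bound also matters at practical sizes. For the Gemma 7B frequencies, inequality (3) with $\ell=1000$ and Lemma A.6 show that no head of norm at most $500$ retrieves at $107{,}000$ tokens.

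> **Section summary.** *Extra dimensions move the horizon, but they cannot lower the exponential rate at which the norm must grow.*

## 6 Conclusion

The failure of semantic attention under RoPE holds in every dimension and begins at an exact length. For the standard frequencies this length is asymptotically $\kappa\theta d/\ln\theta$, well past the slowest wavelength. Using the range between these two scales requires exponentially large norms. This quantifies the advantage of $p$-RoPE, for which a single unrotated chunk removes both the horizon and the exponential price.

## References

- F. Barbero, A. Vitvitskyi, C. Perivolaropoulos, R. Pascanu, P. Veličković. Round and round we go! What makes rotary positional encodings useful? ICLR, 2025.
- C. L. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. Proc. IRE 34, 1946.
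- Y. Du et al. RoPE distinguishes neither positions nor tokens in long contexts, provably. arXiv:2605.15514, 2026.
- A. Eremenko, A. Fryntov. Remarks on the Obrechkoff inequality. arXiv:1409.4849, 2014.
- A. Haraux. Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire. J. Math. Pures Appl. 68, 1989.
- T. Kepka, M. Korbelář. The lowest-degree polynomials with non-negative coefficients. arXiv:1210.6868, 2012.
- G. Kozma, F. Oravecz. On the gaps between zeros of trigonometric polynomials. arXiv:math/0601021, 2006.
- F. Liu. Rotary positional embeddings as phase modulation. arXiv:2602.10959, 2026.
- B. F. Logan. Properties of high-pass signals. PhD thesis, Columbia University, 1965.
- X. Men et al. Base of RoPE bounds context length. arXiv:2405.14591, 2024.
- T. S. Motzkin, E. G. Straus. Divisors of polynomials and power series with positive coefficients. Pacific J. Math. 29, 1969.
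- T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.
- J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. Neurocomputing 568, 2024.
- F. Urrutia et al. Positional versus symbolic attention heads. arXiv:2605.31558, 2026.
- Y. Wu, Y. Du, H. Peng. RoPE at the end of its rope? arXiv:2609.39929, 2026.

## A Proofs

All three theorems rest on the best margin that a profile of unit norm can keep:

$$\sigma(N)=\max_{\|f\|\le1}\ \min_{0\le r<N}f(r).$$

This quantity is nonnegative and nonincreasing in $N$. For a distribution $\mu$ on the integers, write $\hat\mu(\omega)=\sum_r\mu_re^{i\omega r}$.

### A.1 When does a head lose its target?

We begin with the dual description of the margin.

**Lemma A.1.** *We have $\sigma(N)=\min_\mu\max_j|\hat\mu(\omega_j)|$, where $\mu$ ranges over distributions on $\{0,\dots,N-1\}$. In particular, $\sigma(N)=0$ if and only if $N>H$.*

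*Proof.* The form $\sum_r\mu_rf(r)=\operatorname{Re}\sum_jc_j\hat\mu(\omega_j)$ is real-bilinear on a product of compact convex sets. Its minimum over $\mu$ is $\min_rf(r)$. Its maximum over $\|f\|\le1$ is $\max_j|\hat\mu(\omega_j)|$. The minimax theorem gives the identity. The last claim follows by identifying $\mu$ with the polynomial $\sum_r\mu_rz^r$. ∎

The next lemma turns a bound on the margin into a bound on attention.

**Lemma A.2.** *Take a head of norm $B$, any arrangement, and an integer $1\le\ell<N$. Some cyclic shift of the arrangement has $\alpha\le\big(1+\ell e^{-2B\sigma(N-\ell)}\big)^{-1}$.*

*Proof.* Let $f_0$ be the profile of the target, and let $f_1,\dots,f_\ell$ be those of the next $\ell$ keys in cyclic order. Then

$$D(r)=f_0(r)-\frac1\ell\sum_{l=1}^{\ell}f_l(r+l)$$

is a profile with $\|D\|\le2B$. Hence $D(r)\le2B\sigma(N-\ell)$ for some $0\le r<N-\ell$. Shift the target to distance $r$. By convexity,

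$$1/\alpha\ge1+\sum_{l=1}^\ell e^{f_l(r+l)-f_0(r)}\ge1+\ell e^{-D(r)}.\qquad∎$$

The next two lemmas bound the horizon from above and below.

**Lemma A.3.** *The horizon is subadditive under unions of frequency sets, and $H(\{\omega\})\le\lceil\pi/\omega\rceil$ for $0<\omega<\pi$.*

*Proof.* For subadditivity, multiply the polynomials. For one frequency, let $n=\lceil\pi/\omega\rceil$. Since $\pi\le n\omega<2\pi$, the points $1,e^{i\omega},\dots,e^{in\omega}$ cut the circle into arcs of length at most $\pi$. Their convex hull therefore contains $0$. ∎

The lower bound is the inequality of Eremenko and Fryntov (2014), applied to our polynomial. We include a proof that covers all $a>0$.

**Lemma A.4.** *For every $a>0$, we have $Ha^2\ge4\pi\sum_j(a-\omega_j)_+$.*

*Proof.* The substitution $s\mapsto1/s$ on $(1,\infty)$ and the series for the logarithm give

$$I(\psi):=\int_0^\infty\big(\ln|1-se^{i\psi}|-\ln^+s\big)\frac{ds}s=-2\sum_{k\ge1}\frac{\cos k\psi}{k^2}.$$

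For $|\psi|\le2\pi$ this equals $u(\psi):=-\pi^2/3+\pi|\psi|-\psi^2/2$. For other $\psi$ we have $I(\psi)\ge-\pi^2/3\ge u(\psi)$. So for $|\phi|\le\pi$,

$$2I(\phi)-I(\phi-a)-I(\phi+a)\le2u(\phi)-u(\phi-a)-u(\phi+a)=a^2-2\pi(a-|\phi|)_+.$$

Let $Q$ be a polynomial of degree $H$ as in the definition of the horizon. By minimality, $Q(0)\ne0$. Let $\phi_1,\dots,\phi_H\in(-\pi,\pi]$ be the arguments of its zeros. Nonnegative coefficients give $|Q(te^{\pm ia})|\le Q(t)$ for $t>0$. Factor $Q$, and in each factor rescale $t$ by the modulus of the zero. This yields

$$0\le\int_0^\infty\ln\frac{Q(t)^2}{|Q(te^{ia})Q(te^{-ia})|}\,\frac{dt}t\le Ha^2-2\pi\sum_{l=1}^H(a-|\phi_l|)_+.$$

The $2m$ distinct numbers $\pm\omega_j$ occur among the $\phi_l$, which proves the claim. ∎

**Proof of Theorem 3.1.** (a) By Lemma A.1, $\sigma(N)>0$. Let $f$ attain this margin. Choose $\mathbf q,\mathbf k_0$ with profile $Bf$ and $\|\mathbf q\|\|\mathbf k_0\|\le B$, and give every distractor the key $-\mathbf k_0$. In every arrangement,

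$$\alpha\ge\big(1+(N-1)e^{-2B\sigma(N)}\big)^{-1}.$$

This exceeds $1-\epsilon$ once $2B\sigma(N)>\Gamma$. We have also shown that

$$P(N)\le1/\sigma(N).\tag{2}$$

(b) Take a distribution $\mu$ on $\{0,\dots,H\}$ with $\hat\mu(\omega_j)=0$ for all $j$. Every profile has mean zero under $\mu$. The triangle inequality applied to $\hat\mu(g)=0$ gives $\mu_r\le1-\mu_r$, so no atom exceeds $1/2$.

Partition $\mathbb R/\mathbb Z$ into half-open arcs of lengths $\mu_r$. Let $U$ be uniform, and let $X$ and $Y$ index the arcs containing $U$ and $U+1/2$. Both have law $\mu$, and $X\ne Y$ always. If $f_0$ and $f_1$ are the profiles of the target and of any distractor, then $\mathbb E[f_0(X)-f_1(Y)]=0$. Hence $f_0(r)\le f_1(s)$ for some $r\ne s$. Swapping the target to $r$ and then the distractor to $s$ gives $\alpha\le1/2$.

The claim about cyclic shifts is trivial for $N=H+1$. For larger $N$, apply Lemma A.2 with $\ell=N-H-1$ and $\sigma(H+1)=0$.

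(c) Use Lemma A.3, and Lemma A.4 with $a=\frac2m\sum_j\omega_j$. ∎

### A.2 How far away is the horizon?

To obtain the limit, we split the frequencies into interleaved geometric progressions whose ratio is close to a prescribed $\rho$. The following lemma handles the error in the ratio and the restriction to integer distances.

**Lemma A.5.** *Fix $\rho>1$, an integer $J\ge1$ and $\lambda>L(\rho)$. There is $\tau>0$ such that, whenever $|\rho'-\rho|<\tau$ and $0<h<\tau$, the set $\{h,h\rho',\dots,h\rho'^{J-1}\}$ has horizon at most $\lambda/h$.*

*Proof.* For a unit vector $c\in\mathbb C^J$, put $f_{c,\rho}(t)=\operatorname{Re}\sum_{j<J}c_je^{i\rho^jt}$. We claim that this function takes a negative value on $[0,\lambda]$.

Choose $\lambda'<\lambda$ and a probability measure $\nu$ on $[0,\lambda']$ whose Fourier transform vanishes at every $\rho^j$. Then $\int f_{c,\rho}(t+s)\,d\nu(t)=0$ for all $s$. Suppose that $f_{c,\rho}\ge0$ on $[0,\lambda]$, and take $t_0$ in the support of $\nu$. Then $f_{c,\rho}(t_0+s)=0$ for all $0\le s\le\lambda-\lambda'$. By analyticity $f_{c,\rho}\equiv0$, which contradicts $c\ne0$.

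By compactness of the unit sphere, there is $\xi>0$ with $\min_{[0,\lambda]}f_{c,\rho}\le-\xi$ for all unit $c$. By uniform continuity, if $\tau$ is small then every $f_{c,\rho'}$ is negative somewhere on $h\mathbb Z\cap[0,\lambda]$. For small $\tau$ the stated frequencies are also distinct and below $\pi$. They therefore have $\sigma(\lfloor\lambda/h\rfloor+1)=0$, and Lemma A.1 applies. ∎

**Proof of Theorem 4.1.** *Finite bounds.* The upper bound follows from Theorem 3.1(c) and (1). For the lower bound, put $a=5ge^{-s}$ in Lemma A.4 and multiply by $e^s/g$:

$$25ge^{-s}H\ge4\pi\sum_{j=0}^{m-1}(5-e^{j\delta+s})_+.$$

Integrate over $s\in[0,\delta]$. Since $m\delta=\ln\theta\ge\ln5$, we get

$$\frac HW\ge\frac{4\pi}{25}\int_0^{\ln5}(5-e^x)\,dx=\frac{4\pi}{25}(5\ln5-4)=2.0343\ldots$$

Now let $\theta\to\infty$ and $\delta\to0$. We show that $H/W\to2\kappa$.

*Lower limit.* Let $X$ have the law $\mu$ from the proof of Theorem 3.1(b). With independent fair bits $\xi_j\in\{0,1\}$, put

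$$Y=X+\pi\sum_{j\ge1}\xi_je^{-j\delta}\in[0,\ H+\pi W/\theta].$$

The characteristic function of $X$ vanishes at $g,ge^\delta,\dots,1$. That of the $j$-th added term vanishes at $e^{j\delta}$. The law of $gY$ thus shows that $L(e^\delta)\le g(H+\pi W/\theta)$. Multiplying by $1-e^{-\delta}$ gives $2\kappa\le H/W+\pi/\theta$.

*Upper limit.* Fix $\rho$, $J$ and $\lambda$ as in Lemma A.5. Let $s$ be an integer nearest to $(\ln\rho)/\delta$, so that $e^{s\delta}\to\rho$. Eventually $sJ\le m$, because $sJ\delta$ stays bounded while $m\delta\to\infty$. Split the slowest $sJ$ frequencies into the progressions

$$\{\omega_p,\omega_{p+s},\dots,\omega_{p+(J-1)s}\},\qquad0\le p<s.$$

Their first terms are at most $ge^{s\delta}\to0$, so Lemma A.5 eventually applies to all of them. Lemma A.3 combines these progressions with the remaining frequencies:

$$H\le\sum_{p<s}\frac\lambda{\omega_p}+\sum_{j=sJ}^{m-1}\Big(\frac\pi{\omega_j}+1\Big)\le W\big(\lambda(1-e^{-s\delta})+\pi e^{-sJ\delta}\big)+m.$$

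Since $m/W\sim(\ln\theta)/\theta\to0$, we obtain $\limsup H/W\le\lambda(1-1/\rho)+\pi\rho^{-J}$. Let $J\to\infty$ and $\lambda\downarrow L(\rho)$, and take the infimum over $\rho$. This gives $\limsup H/W\le2\kappa$.

*The constant.* The finite lower bound now implies $\kappa>1.017$. The uniform measure on $\{0,\pi\}$ has Fourier transform zero at every odd integer. Hence $L(3)\le\pi$ and $\kappa\le\pi/3$. ∎

### A.3 The price of rotation

We first bound the margin from above, using Dolph's weights.

**Lemma A.6.** *For any frequencies in $[g,\pi)$, we have $\sigma(N)\le1/\cosh(g(N-1)/2)$.*

*Proof.* Let $n=N-1$ and $x_0=\sec(g/2)$, and let $\mathcal T_l$ denote the Chebyshev polynomials. The cone of their nonnegative combinations is closed under multiplication by $x$. It is also closed under differentiation, since $\mathcal T_l'(\cos\phi)=l\sum_{s=0}^{l-1}e^{i(l-1-2s)\phi}$. It therefore contains

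$$\mathcal T_n(x_0x)=\sum_p\frac{(x_0-1)^p}{p!}\,x^p\,\mathcal T_n^{(p)}(x).$$

By degree and parity, there are $\mu_r\ge0$ such that

$$\frac{\mathcal T_n(x_0\cos(\omega/2))}{\mathcal T_n(x_0)}=\sum_{r=0}^n\mu_re^{i(r-n/2)\omega}.$$

Setting $\omega=0$ shows that $\mu$ is a distribution. For $g\le\omega\le\pi$ we have $0\le x_0\cos(\omega/2)\le1$, so $|\hat\mu(\omega)|\le1/\mathcal T_n(x_0)$. Finally, $\mathcal T_n(x_0)=\cosh(n\operatorname{arcosh}x_0)$ and $\operatorname{arcosh}x_0=\int_0^{g/2}\sec t\,dt\ge g/2$. Apply Lemma A.1. ∎

Next we show that the RoPE frequencies are dense enough to attain this rate. If a Fourier transform is small at all of them, interpolation makes it small on a long interval. Its value at zero limits how small it can be there.

**Lemma A.7.** *For standard RoPE, put $T=g(N-1)/2$. If $T\ge1$, $\delta T\le1/8$ and $g\le1/8$, then*

$$\ln(1/\sigma(N))\le T+76\,\delta T^2+16\,gT+\ln(20T).$$

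*Proof.* Let $\mu$ attain the minimum in Lemma A.1, write $\sigma=\sigma(N)$, and define

$$F(z)=\sum_r\mu_r\cos\big((gr-T)z\big).$$

This even entire function has $F(0)=1$ and $|F(z)|\le e^{T|\operatorname{Im}z|}$. On the real line it is real, with $|F^{(p)}|\le T^p$. Also $|F(e^{j\delta})|\le\sigma$ for $0\le j<m$. Set

$$n=\lceil3T\rceil+1,\qquad b=e^{n\delta},\qquad R=\min\{1/(\delta T),\,1/g\},\qquad A=R/b^2.$$

Then $n\le5T$ and $n\delta\le5/8$. Consequently

$$b\le2,\qquad b\le1+10\delta T,\qquad A\ge2,\qquad 1/A\le4(\delta T+g).$$

Let $S$ be the maximum of $|F|$ on $[b,bA]$, so that $0<S\le1$.

*Step 1: a lower bound on $S$.* We use the following case of the two-constants theorem (Ransford, 1995, §4.3). If an entire function $G$ satisfies $|G|\le1$ on the upper half-plane and $|G|\le S$ on $[-v,v]$, then $|G(i)|\le S^{(2/\pi)\arctan v}$.

Take $G(w)=e^{ibTw}F(b\sqrt{1+w^2})$, which is entire because $F$ is even. It is bounded by $1$ on the upper half-plane because $|\operatorname{Im}\sqrt{1+w^2}|\le|\operatorname{Im}w|$. With $v=\sqrt{A^2-1}$, the exponent is $\frac2\pi\arccos(1/A)\ge1-1/A$. Since $G(i)=e^{-bT}$, we get

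$$S\ge\exp\Big(-\frac{bT}{1-1/A}\Big)\ge e^{-4T}.$$

*Step 2: an upper bound on $S$.* Write a point of $[b,bA]$ as $x=e^{(j+y)\delta}$, with $j$ an integer and $0\le y<1$. Interpolate $F$ at the $2n$ nodes $x_l=e^{(j+l)\delta}$, $-n<l\le n$. These lie in $[1,R]\subseteq[1,e^{(m-1)\delta}]$, so $|F(x_l)|\le\sigma$.

We have $|x-x_l|\le\delta R|y-l|$. Pairing $l$ with $1-l$ gives

$$\prod_l|y-l|\le\prod_{l=1}^n(l-\tfrac12)^2\le4^{-n}(2n)!.$$

The Lagrange remainder at $x$ is therefore at most

$$(T\delta R)^{2n}4^{-n}\le4^{-n}\le e^{-4T}/4\le S/4.$$

To bound the Lagrange basis, use $e^{a\delta}-e^{l\delta}=(a-l)\delta\int_0^1e^{(sa+(1-s)l)\delta}ds$ with $a=y$ and with a node index $a=p$. As $|y-p|\le n$,

$$\prod_{l\ne p}\Big|\frac{x-x_l}{x_p-x_l}\Big|\le e^{2n^2\delta}\prod_{l\ne p}\frac{|y-l|}{|p-l|}.$$

The numerator on the right is largest when the omitted factor is $\min\{y,1-y\}$, so it is at most $\prod_{l=2}^n(l-\frac12)^2$. The denominator is $(n-p)!\,(n-1+p)!\ge\prod_{l=2}^nl(l-1)$. Their ratio is at most $\prod_{l\ge2}\big(1+\frac1{4l(l-1)}\big)\le e^{1/4}$. Summing over the $2n$ nodes gives

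$$S\le3ne^{2n^2\delta}\sigma+S/4.$$

*Step 3: combining the bounds.* Steps 1 and 2 give

$$\ln(1/\sigma)\le\ln(4n)+2n^2\delta+\frac{bT}{1-1/A}.$$

The claim follows from $n\le5T$ and $b/(1-1/A)\le b+4/A\le1+26\delta T+16g$. ∎

The last lemma covers lengths comparable to the horizon. It shows that summing a positive profile over a short window produces a definite margin.

**Lemma A.8.** *For each $\eta\in(0,1)$ there are $\beta\in(0,1/8]$ and $C>0$ such that standard RoPE with $g\le\beta$ has $\sigma(N)\ge e^{-CgW}$ for all $N\le(1-\eta)H$.*

*Proof.* We choose $\beta$ below. Since $\theta\ge1/g\ge8$, Theorem 4.1 gives $H\ge2W$. Take a profile $f$ that is positive on $\{0,\dots,H-1\}$, scaled so that its largest coefficient has $|c_k|=1$. The function

$$\varphi(r)=e^{-i\omega_kr}f(r)$$

equals $c_k/2$ plus a combination of exponentials $e^{i\Delta r}$. Here $\Delta$ ranges over $\omega_j-\omega_k$ for $j\ne k$, and over $-\omega_j-\omega_k$ for all $j$. In every case $0<|\Delta|\le2$.

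*A filter that isolates $c_k$.* Let $h=\lceil\beta/g\rceil$, so that $\beta\le gh\le2\beta$. For each $\Delta$ we choose a polynomial $Q_\Delta$ with $Q_\Delta(1)=1$ and $Q_\Delta(e^{i\Delta})=0$. Write $\|\cdot\|_1$ for the sum of the moduli of the coefficients.

- If $|\Delta|h\ge\pi$, Lemma A.3 gives one with nonnegative coefficients and degree at most $\lceil\pi/|\Delta|\rceil$. It has $\|Q_\Delta\|_1=1$.
- Otherwise take $(z^h-e^{i\Delta h})/(1-e^{i\Delta h})$. It has degree $h$ and $\|Q_\Delta\|_1=1/|\sin(\Delta h/2)|\le\pi/(|\Delta|h)$.

In both cases,

$$\deg Q_\Delta\le\min\Big\{\frac{2\beta}g,\frac{2\pi}{|\Delta|}\Big\},\qquad\ln\|Q_\Delta\|_1\le\ln^+\frac{\pi g}{\beta|\Delta|}.$$

Now $|\omega_j-\omega_k|\ge g(e^{|j-k|\delta}-1)$ for $j\ne k$, and $\omega_j+\omega_k\ge g(e^{j\delta}-1)$ for $j\ge1$. Each lower bound $g(e^{l\delta}-1)$, $l\ge1$, is used at most three times. The one remaining value has $|\Delta|\ge g$. Put $Q=\prod_\Delta Q_\Delta$. Comparing sums of decreasing functions with integrals and using (1), we find

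$$\deg Q\le W\Big(2\beta+3\int_0^\infty\min\Big\{2\beta,\frac{2\pi}{e^x-1}\Big\}dx\Big),$$

$$\ln\|Q\|_1\le gW\Big(\ln\frac\pi\beta+3\int_0^\infty\ln^+\frac{\pi}{\beta(e^x-1)}\,dx\Big).$$

The first bracket tends to $0$ with $\beta$ by dominated convergence. Fix $\beta$ so that it is at most $\eta$. The second bracket is then a finite constant depending only on $\eta$.

*Summing over a window.* Let $\ell=\lfloor\eta H/2\rfloor$. Then $\ell\ge\deg Q\ge1$, and hence $\ell\ge\eta H/4$. Writing $Q(z)=\sum_sa_sz^s$, we have for every integer $t$

$$\tfrac12=\Big|\sum_sa_s\varphi(t+s)\Big|\le\sum_s|a_s|\,|f(t+s)|.$$

Take $0\le r\le H-2\ell$ and sum over $t=r,\dots,r+\ell-1$. All values of $f$ involved are positive, so

$$\tilde f(r):=\sum_{s=0}^{2\ell-1}f(r+s)\ge\frac{\ell}{2\|Q\|_1}.$$

Summing the geometric series shows that the profile $\tilde f$ has

$$\|\tilde f\|\le\sum_j\frac1{\sin(\omega_j/2)}\le\pi W\le\frac{\pi H}2.$$

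Therefore $\sigma(H-2\ell+1)\ge\eta/(4\pi\|Q\|_1)$. Since $H-2\ell+1\ge(1-\eta)H$ and $gW\ge1$, the claim follows. ∎

**Proof of Theorem 5.1.** (a) By Lemma A.2, a retrieving head of norm $B$ satisfies

$$2B\,\sigma(N-\ell)>\ln\ell+\ln\frac{1-\epsilon}\epsilon\qquad(1\le\ell<N).\tag{3}$$

For $\ell=\lceil\sqrt{N-1}\,\rceil$, the right side is at least $\Gamma/2$. Lemma A.6 then gives $P(N)\ge\frac12\cosh(g(N-\ell-1)/2)$. The stated bound follows from $\ell\le\sqrt N+1$.

(b) Take $g_\eta=\beta$ from Lemma A.8. Part (a) and $g\sqrt N\le(1+g^2N)/2$ give

$$\ln P(N)\ge gN/2-2-g^2N/4,$$

which is the required lower bound. For the upper bound we use (2), put $T=g(N-1)/2$, and consider three cases.

- If $T<1$, the profile $\cos(gr-T)$ shows that $\sigma(N)\ge\cos1$.
- If $T\ge1$ and $N\le W/8$, then $1-e^{-\delta}=1/(gW)\le1/16$. Hence $\delta\le2/(gW)$ and $\delta T\le N/W\le1/8$. Lemma A.7 gives $\ln P(N)\le T+(76N/W+16g)T+\ln(20T)$.
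- If $N>W/8$, Lemma A.8 gives $\ln P(N)\le CgW\le64C\,(N/W)\,gN$.

Each case is within the claimed error. ∎

## B Limitations

We characterise $\kappa$ variationally and locate it within about $3\%$, but we have no closed form for it. When $N$ is a fixed fraction of $H$, we determine $\ln P(N)$ only up to a constant factor.

Like the theorem they strengthen, our results concern one head whose keys move with their tokens, under the worst arrangement. They do not bound the failure probability under random arrangements. They also do not cover deeper layers, whose keys may already encode position and so could undo some of the rotation. Finally, the heads that approach the horizon are obtained by duality in exact arithmetic, and we do not claim that training finds them.
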